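# The Exact Trade-off between Policy Regret and External Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Against an adversary with bounded memory, a learner can have sublinear external regret or sublinear policy regret, but Arora, Dinitz, Marinov and Mohri showed that it cannot always have both. We ask how much of one must be given up for the other, and determine the answer exactly. For utilities in $[0,1]$ and an adversary that remembers one action, external regret $rT+o(T)$ and policy regret $pT+o(T)$ can be guaranteed together if and only if $\sqrt{2r}+\sqrt p\ge1$. We give the frontier explicitly for every memory length. As the memory grows it tends to $\sqrt r+\sqrt p=1$, so both regrets can always be held to $T/4+o(T)$, and no smaller constant works for all memories. The frontier does not depend on the number of actions, is unchanged when external regret is replaced by swap regret, and is attained by an efficient algorithm with bandit feedback. We then fix the player's payoff matrix and characterize the games in which the conflict disappears. Both regrets can be made sublinear exactly when every action that earns more than the value of the game is a best response. In every other game, a fixed opponent with memory one forces linear regret of one kind on every sequence of play.

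## 1 Introduction

A player who repeatedly interacts with a reactive environment can be judged in two ways. One can ask whether its actions were good responses to the situations that actually arose. One can also ask whether a different course of action, together with the reactions it would have provoked, would have earned more. External regret answers the first question and policy regret answers the second.

Formally, let $\mathcal A$ be a set of $K\ge2$ actions. An *$m$-memory bounded adversary*, with $m\ge1$, fixes utility functions $u_1,\dots,u_T:\mathcal A^m\times\mathcal A\to[0,1]$ before play begins. At round $t$ the player chooses $a_t$ and gains $u_t(h_t,a_t)$, where $h_t=(a_{t-m},\dots,a_{t-1})$. The actions preceding round $1$ are fixed arbitrarily. Under *bandit feedback* the player observes only its own gain. The *external regret* is

$$R(T)=\mathbb E\Big[\max_{b\in\mathcal A}\sum_{t=1}^T\big(u_t(h_t,b)-u_t(h_t,a_t)\big)\Big].\tag{1}$$

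Writing $c^m$ for the history $(c,\dots,c)$, the *policy regret* of Arora et al. (2012) is

$$P(T)=\max_{c\in\mathcal A}\sum_{t=1}^Tu_t(c^m,c)-\mathbb E\Big[\sum_{t=1}^Tu_t(h_t,a_t)\Big].\tag{2}$$

Each quantity alone can be made $o(T)$. Arora et al. (2018, Theorem 3.2) constructed an adversary against which every action sequence that is sublinear in one sense is linear in the other. Their theorem leaves the size of the conflict open. A player can divide the horizon between two algorithms and obtain per-round regrets $r$ and $p$ with $r+p=1$. Can it do better? What is the best possible compromise?

Our main result (Theorem 3.3) gives the entire set of achievable pairs $(r,p)$. It is the set on which

$$(1-\beta)\,r+\beta\,p\ \ge\ \beta(1-\beta)\,\frac{1-\beta^m}{1-\beta^{m+1}}\qquad\text{for all }\beta\in(0,1).$$

The smallest common value of the two regrets is $(3-2\sqrt2)T\approx0.172\,T$ for $m=1$, and it increases to $T/4$ as $m$ grows. The two ends of the frontier behave differently. An algorithm with no external regret has worst-case policy regret $T-o(T)$, already for $m=1$. An algorithm with no policy regret can keep its external regret to $\frac{m}{m+1}T+o(T)$, and this is optimal. The theorem also covers adversaries for which the past can shift each utility by at most $\delta$. For $\delta\le1/2$ the frontier is $\sqrt r+\sqrt p=\sqrt\delta$, whatever the memory.

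These formulas come from a more general statement (Theorem 3.7), which determines the achievable pairs whenever the utility vectors are confined to a given polytope. The adversary may vary with time and distinguish $K^m$ histories. Nevertheless, the worst case is a fixed adversary that only counts how many times in a row the player has just used one particular action.

We next apply this to a repeated matrix game and ask which games admit no regret in both senses. Theorem 4.1 shows that the answer does not depend on the memory and can be checked in polynomial time. The two notions are compatible in matching pennies, for example, and incompatible in rock-paper-scissors. They are compatible in binary prediction with outcomes that react to past predictions. With three or more labels they are incompatible, unless the player is also offered a sufficiently valuable option to abstain.

## 2 Related work

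Learning against losses with memory goes back to Merhav et al. (2002). de Farias and Megiddo (2006) emphasized that low external regret can mean low utility in a reactive environment, with the repeated prisoner's dilemma as an example. Arora et al. (2012) obtained $O(T^{2/3})$ policy regret for bandits by mini-batching, and Cesa-Bianchi et al. (2013) studied other feedback and adversary models. Dekel et al. (2014) proved that the exponent $2/3$ is optimal for bandits. Later work considers stronger competitors and richer environments, including tallying bandits (Malik et al., 2022), Markov games (Nguyen-Tang and Arora, 2024) and history-dependent competitors in repeated games (Liu et al., 2026).

The closest work is that of Arora et al. (2018). Besides the incompatibility theorem, they proved that policy regret exceeds external regret by at most a stability term of the opponent (their Theorem 3.4). That result also applies to opponents with unbounded memory, which we do not treat. In our model, their first theorem excludes the pair $(0,0)$, and the argument of their second gives the pair $(0,\delta)$. To our knowledge, neither the rest of the frontier nor the class of compatible games has been determined before.

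Trade-offs between other guarantees have been studied for regret to the best and to the average expert (Even-Dar et al., 2008), for regret to different experts or arms (Koolen, 2013; Lattimore, 2015), and for regret and competitive ratio (Andrew et al., 2013). The gap between stable and optimal points in performative prediction (Perdomo et al., 2020; Miller et al., 2021) is a static analogue of the conflict considered here.

Our algorithm is assembled from known tools. It is an instance of approachability (Blackwell, 1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2003). It uses the mini-batches of Arora et al. (2012), with exploration at a random position in each batch as in Awerbuch and Kleinberg (2004). Representing long-run play by a stationary flow is standard for Markov decision processes (Altman, 1999). The distribution in Lemma A.2 is the fixed point of Blum and Mansour (2007) with a restart added, as in PageRank. The contributions of this paper are the reduction to streak adversaries, the exact frontier, and the classification of games.

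## 3 The frontier between the two regrets

We treat external and swap regret together. Throughout, $\Phi$ is either the set of constant maps $\mathcal A\to\mathcal A$ or the set of all such maps, and

$$R_\Phi(T)=\mathbb E\Big[\max_{\phi\in\Phi}\sum_{t=1}^T\big(u_t(h_t,\phi(a_t))-u_t(h_t,a_t)\big)\Big].$$

The first choice gives (1), and the second gives swap regret.

**Definition 3.1.** Let $Y\subseteq[0,1]^{\mathcal A}$ be a nonempty polytope and let $\delta\in[0,1]$. A *$(Y,\delta,m)$-adversary* is an $m$-memory bounded adversary such that, for all $t$ and all $h,h'\in\mathcal A^m$,

$$u_t(h,\cdot)\in Y\qquad\text{and}\qquad\|u_t(h,\cdot)-u_t(h',\cdot)\|_\infty\le\delta .$$

Taking $Y=[0,1]^{\mathcal A}$ and $\delta=1$ gives all $m$-memory bounded adversaries.

**Definition 3.2.** A pair $(r,p)\in[0,1]^2$ is *achievable* for $(Y,\delta,m,\Phi)$ if some algorithm, given these parameters and $T$, guarantees $R_\Phi(T)\le rT+o(T)$ and $P(T)\le pT+o(T)$ uniformly over all $(Y,\delta,m)$-adversaries.

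The definition need not specify the feedback. Our upper bounds use only bandit feedback, and our lower bounds hold even for a player who knows the utility functions in advance.

**Theorem 3.3.** *Let $Y=[0,1]^{\mathcal A}$ and $\gamma_m(\beta)=\frac{1-\beta^m}{1-\beta^{m+1}}$. For every $K\ge2$, $m\ge1$, $\delta\in[0,1]$ and either choice of $\Phi$, the pair $(r,p)$ is achievable if and only if*

$$(1-\beta)\,r+\beta\,p\ \ge\ \beta(1-\beta)\min\{\delta,\gamma_m(\beta)\}\qquad\text{for all }\beta\in(0,1).\tag{3}$$

In several cases the parameter $\beta$ can be eliminated.

**Corollary 3.4.** *In the setting of Theorem 3.3 the following hold.*

*(a) For $\delta=1$ and $m=1$, the pair $(r,p)$ is achievable if and only if $\sqrt{2r}+\sqrt p\ge1$.*

*(b) The pair $(r,p)$ is achievable for every $m$ if and only if $\sqrt r+\sqrt p\ge\sqrt\delta$. This is also the exact condition for any single $m$ with $\delta\le\frac m{m+1}$.*

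*(c) For $\delta=1$, the pair $(0,p)$ is achievable if and only if $p=1$, and $(r,0)$ is achievable if and only if $r\ge\frac m{m+1}$.*

### 3.1 Reduction to streak adversaries

Fix an action $c$. The policy benchmark of $c$ depends on a single history, namely $c^m$. This suggests keeping track only of the player's progress towards that history.

**Definition 3.5.** The *streak* $k(h)\in\{0,\dots,m\}$ of a history $h$ is the length of its longest suffix consisting only of $c$. The *streak graph* has vertices $0,\dots,m$ and an edge $(k,a)$ leaving $k$ for every $a\in\mathcal A$. This edge leads to $\min\{k+1,m\}$ if $a=c$, and to $0$ otherwise. A *circulation* is a probability distribution $\mu$ on the edges whose inflow equals its outflow at every vertex.

Every circulation is a mixture of uniform distributions on simple cycles. Let

$$\mathcal Y=\{(y_0,\dots,y_m)\in Y^{m+1}:\ \|y_k-y_l\|_\infty\le\delta\text{ for all }k,l\}.$$

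Each $y\in\mathcal Y$ defines a $(Y,\delta,m)$-adversary by $u_t(h,\cdot)=y_{k(h)}$. We call it a *streak adversary*.

For $\phi\in\Phi$, let $Q_\phi$ be the stochastic matrix with $Q_\phi(a,\phi(a))=1$, and let $\mathcal Q$ be the convex hull of these matrices. For an action $d$, we write $Q_d$ for the matrix of the constant map to $d$.

**Definition 3.6.** For $\beta\in(0,1)$, $c\in\mathcal A$, $Q\in\mathcal Q$ and $y\in\mathcal Y$, the *weighted regret* of an edge and of a circulation are

$$\ell(k,a)=\beta\,y_m(c)+(1-\beta)(Qy_k)(a)-y_k(a),\qquad \mathcal L(\mu,y)=\sum_{k,a}\mu(k,a)\,\ell(k,a).$$

We set

$$V(\beta)=\max_{c\in\mathcal A,\ Q\in\mathcal Q,\ y\in\mathcal Y}\ \ \min_{\mu}\ \mathcal L(\mu,y),\tag{4}$$

where the minimum is over circulations in the streak graph of $c$.

Thus $V(\beta)$ is the largest minimum cycle mean that a streak adversary can produce. The next theorem shows that it governs the online problem against all adversaries in the class.

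**Theorem 3.7.** *A pair $(r,p)$ is achievable for $(Y,\delta,m,\Phi)$ if and only if $(1-\beta)r+\beta p\ge V(\beta)$ for all $\beta\in(0,1)$. More precisely:*

*(i) For every $\beta\in(0,1)$ there is a streak adversary against which every action sequence satisfies*

$$(1-\beta)R_\Phi(T)+\beta P(T)\ge V(\beta)\,T-2m .$$

*(ii) If $(r,p)\in[0,1]^2$ satisfies all the inequalities, then an algorithm with bandit feedback guarantees, against every $(Y,\delta,m)$-adversary,*

$$\max\{R_\Phi(T)-rT,\ P(T)-pT\}\le17\,\big(mK\ln(|\Phi|+K)\big)^{1/3}\,T^{2/3}.$$

*In each mini-batch the algorithm solves one linear program, of size polynomial in $K$, $m$ and the description of $Y$.*

The exponent $2/3$ cannot be lowered in general. The pair $(\frac m{m+1},0)$ is achievable against all $m$-memory bounded adversaries, and Dekel et al. (2014) show that switching costs, which have memory one, force policy regret $\tilde\Omega(K^{1/3}T^{2/3})$ under bandit feedback. Note also that the pairs with $\sqrt r+\sqrt p\ge1$ can be achieved without knowing $m$: it suffices to run the algorithm with a memory parameter that tends to infinity and is $o(T)$.

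### 3.2 Sketch of proof of the main result

The proof has three steps, and the details are in the supplementary material.

The first step is Theorem 3.7. The player keeps exponential weights on the competitors of both kinds. At the start of a mini-batch, these weights determine the total weight $\beta$ of the policy competitors, a random action $c$ among them, and a mixture $Q$ of the others. The player then follows the Markov chain of a minimax circulation in (4). Since this chain depends only on the streak, any other information that the adversary uses averages out.

The second step bounds $V(\beta)$ from above. Take $\delta=1$ and $Q=Q_d$, and let $v=y_m(c)$. If the player always plays $c$, its weighted regret is at most $(1-\beta)(1-v)$. Suppose instead that it plays $c$ with probability $\beta$ and $d$ otherwise, independently in each round. Its gains from $d$ then cancel the external benchmark exactly. It also collects $v$ whenever $c$ comes up $m+1$ times in a row, so its weighted regret is at most $(\beta-\beta^{m+1})v$. The smaller of the two bounds never exceeds $\beta(1-\beta)\gamma_m(\beta)$.

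The third step shows that no other pattern of play does better. The adversary pays for $c$ only at a full streak, and offers a reward for leaving $c$ that grows with the streak. The rewards are chosen so that all cycles have the same mean. For $m=1$ this adversary is tit-for-tat in a prisoner's dilemma (Section C).

## 4 Games in which the two regrets are compatible

Suppose now that the player has a known payoff matrix $U\in[0,1]^{\mathcal A\times\mathcal B}$. At round $t$ the opponent plays a mixed action $g_t(h_t)\in\Delta\mathcal B$, so that $u_t(h,\cdot)=Ug_t(h)$. These opponents are exactly the $(Y,1,m)$-adversaries with $Y=\{Uq:q\in\Delta\mathcal B\}$. Theorem 3.7 therefore gives the frontier of every game. We now determine when this frontier reaches the origin. Let

$$v^*=\min_{q\in\Delta\mathcal B}\max_{a\in\mathcal A}(Uq)(a)$$

be the value of $U$.

**Theorem 4.1.** *The following are equivalent.*

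*(i) Some algorithm has no external regret and no policy regret against all opponents with memory $1$.*

*(ii) For every $m$, some algorithm with bandit feedback has swap regret and policy regret $O((mK^2\ln K)^{1/3}T^{2/3})$ against all opponents with memory $m$.*

*(iii) For every $q\in\Delta\mathcal B$, every action $a$ with $(Uq)(a)>v^*$ is a best response to $q$.*

*(iv) Any two unequal rows of $U$ have a convex combination whose entries are all at most $v^*$.*

*If these conditions fail, there are $\varepsilon>0$ and a time-independent opponent with memory $1$ against which every action sequence has $\max\{R(T),P(T)\}\ge\varepsilon T-2$.*

Condition (iii) can be read as follows. Play with no external regret always secures the value, so a constant action can create a conflict only by earning more than the value. Under (iii), such an action is a best response to the behavior it provokes, and the player can adopt it at no cost in external regret. The converse takes more work, because an opponent with memory one forgets a deviation immediately. We use two different opponents, depending on the shape of the best-response payoff.

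Condition (iv) can be tested in polynomial time. It holds in matching pennies, where the average of the two rows is constant. It fails in rock-paper-scissors, where a combination with all entries at most $v^*$ must use all three rows. It fails in the prisoner's dilemma, where both actions beat the value against cooperation.

Prediction with $K$ labels corresponds to the identity matrix, and here the frontier for long memories can again be computed.

**Theorem 4.2.** *Let $U$ be the $K\times K$ identity matrix. For either choice of $\Phi$, the pair $(r,p)$ is achievable for every $m$ if and only if*

$$\sqrt r+\sqrt{2p}\ \ge\ \sqrt{1-2/K}.$$

Adding an action can remove the conflict. Let $K\ge3$, and allow the player to abstain for a constant payoff $\theta$. The value becomes $\max\{\theta,1/K\}$, and the best combination of two label rows has largest entry $1/2$. By (iv), the two regrets become compatible exactly when $\theta\ge1/2$.

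## 5 Discussion

We have determined how far external regret and policy regret can be reconciled against a memory-bounded adversary, both in the worst case and in a fixed game. Several questions remain.

Our error term has the right exponent for bandit feedback. If the player sees the whole function $u_t$, can every point of the frontier be reached up to $O(\sqrt T)$? Under bandit feedback, is $T^{2/3}$ necessary at the points with $r,p>0$?

There are also questions about individual games. Deciding whether a game's frontier reaches the origin is easy, but (4) is not a concave maximization, and we do not know the complexity of computing the whole frontier. Swap regret and external regret have the same worst-case frontier and the same compatible games. For which games do their entire frontiers agree?

## References

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

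L. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, and A. Wierman. A tale of two metrics: simultaneous bounds on competitiveness and regret. *COLT*, 2013.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

R. Arora, M. Dinitz, T. V. Marinov, and M. Mohri. Policy regret in repeated games. *NeurIPS*, 2018. arXiv:1811.04127.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

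N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51:239–261, 2003.

D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5):762–799, 2006.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

W. M. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

M. Liu, A. Ozdaglar, T. Yu, and K. Zhang. Regret minimization with adaptive opponents in repeated games. *COLT*, 2026. arXiv:2606.06486.

D. Malik, Y. Li, and A. Singh. Complete policy regret bounds for tallying bandits. *COLT*, 2022.

N. Merhav, E. Ordentlich, G. Seroussi, and M. J. Weinberger. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*, 48(7):1947–1958, 2002.

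J. Miller, J. C. Perdomo, and T. Zrnic. Outside the echo chamber: optimizing the performative risk. *ICML*, 2021.

T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

---

# Supplementary Material

Throughout, we write $\alpha=1-\beta$. Distributions over $\mathcal A$ are row vectors, and $e_a$ is the point mass at $a$.

## A Proofs of results from Section 3

### A.1 The lower bound

**Proof of Theorem 3.7(i).** Let $c,Q,y$ attain the maximum in (4), and consider the corresponding streak adversary. An action sequence traces a walk $(k(h_t),a_t)_{t\le T}$ in the streak graph. Since $Q$ is a mixture of the matrices $Q_\phi$ and $c$ is one of the policy competitors,

$$\alpha R_\Phi(T)+\beta P(T)\ \ge\ \sum_{t=1}^T\ell(k(h_t),a_t).$$

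The walk decomposes into simple cycles and a simple path with $n\le m$ edges. The uniform distribution on a cycle is a circulation, so every cycle has mean weighted regret at least $V(\beta)$. Both $\ell$ and $V(\beta)$ lie in $[-1,1]$. Hence the sum is at least $(T-n)V(\beta)-n\ge TV(\beta)-2m$. $\square$

Taking expectations over the player's randomization shows that the inequalities in Theorem 3.7 are necessary.

### A.2 The algorithm

We first describe the play within a mini-batch of length $\tau>m$. Given $\beta$, $c$ and $Q$, choose a circulation $\mu$ minimizing $\max_{y\in\mathcal Y}\mathcal L(\mu,y)$, and write $\mu(k)=\sum_a\mu(k,a)$. Draw a vertex $k_1$ with probability $\mu(k_1)$. For $i=1,\dots,\tau$, draw $\tilde a_i$ from $\mu(k_i,\cdot)/\mu(k_i)$, and let $k_{i+1}$ be the endpoint of the edge $(k_i,\tilde a_i)$. We call $\tilde a_1,\dots,\tilde a_\tau$ a *$(\beta,c,Q)$-plan*. For $i>m$, let $\tilde h_i=(\tilde a_{i-m},\dots,\tilde a_{i-1})$.

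**Lemma A.1.** *Let $u$ be any utility function allowed by Definition 3.1. For every $m<i\le\tau$, a $(\beta,c,Q)$-plan satisfies*

$$\mathbb E\Big[\beta\,u(c^m,c)+\alpha\,\big(Qu(\tilde h_i,\cdot)\big)(\tilde a_i)-u(\tilde h_i,\tilde a_i)\Big]\le V(\beta).$$

**Proof.** The function $\mathcal L$ is bilinear, and both $\mathcal Y$ and the set of circulations are polytopes. By the minimax theorem, the chosen $\mu$ satisfies $\mathcal L(\mu,y)\le V(\beta)$ for all $y\in\mathcal Y$.

By flow conservation, $(k_i,\tilde a_i)$ has law $\mu$ for every $i$. Define

$$y_k=\mathbb E[u(\tilde h_i,\cdot)\mid k_i=k]\quad\text{if }\mu(k)>0,\qquad y_k=u(c^m,\cdot)\quad\text{otherwise}.$$

All these vectors lie in the convex hull of $\{u(h,\cdot):h\in\mathcal A^m\}$. This hull is contained in $Y$ and has $\ell_\infty$-diameter at most $\delta$, so $y\in\mathcal Y$.

Since $i>m$, the event $k_i=m$ implies $\tilde h_i=c^m$. Thus $y_m=u(c^m,\cdot)$ in both cases of the definition. Finally, $\tilde a_i$ is independent of $\tilde h_i$ given $k_i$. The expectation in the lemma therefore equals $\mathcal L(\mu,y)$. $\square$

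**Proof of Theorem 3.7(ii).** Let $I$ be the disjoint union of $\Phi$ and $\mathcal A$, where $c\in\mathcal A$ stands for the policy competitor that always plays $c$. Give each competitor an allowance: $\kappa(\phi)=r$ for $\phi\in\Phi$, and $\kappa(c)=p$ for $c\in\mathcal A$. Set

$$N=|I|,\qquad D=K\ln N,\qquad \lambda=\Big(\frac T{mD}\Big)^{1/3},\qquad B=(mD)^{1/3}T^{2/3}=mD\lambda^2 .$$

We must bound the excess regret by $17B$. Since $T=\lambda B$, this is trivial when $\lambda<2$. Assume $\lambda\ge2$, and set

$$\tau=\lceil m\lambda\rceil,\qquad J=\lfloor T/\tau\rfloor,\qquad \eta=\frac12\sqrt{\frac{\ln N}{KJ}} .$$

Then $m<\tau\le\frac32m\lambda$. As $D\ge1$, we also have $J\ge\frac23D\lambda^2-1\ge D$, which gives $2K\eta\le1$.

*The algorithm.* Divide the first $J\tau$ rounds into $J$ mini-batches of length $\tau$, and play arbitrarily afterwards. Call a round *settled* if it is not among the first $m$ of its batch. Each batch $j$ produces estimates $\hat G_j(i)$, $i\in I$, as follows.

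1. Let $w_j$ be the distribution on $I$ with $w_j(i)\propto\exp\big(\eta\sum_{j'<j}(\hat G_{j'}(i)-\kappa(i))\big)$. Set
$$\beta_j=\sum_{c\in\mathcal A}w_j(c)\in(0,1),\qquad Q^{(j)}=\frac1{1-\beta_j}\sum_{\phi\in\Phi}w_j(\phi)Q_\phi\in\mathcal Q .$$
2. Draw $c\in\mathcal A$ with probability $w_j(c)/\beta_j$. Draw a $(\beta_j,c,Q^{(j)})$-plan $(\tilde a_t)$, indexed by the rounds of the batch.
3. Independently draw a uniform settled round $s$ of the batch, a uniform action $b$, and a fair coin. Follow the plan with one exception: on heads play $b$ at round $s$, and on tails play $b$ at rounds $s-m,\dots,s$.
4. Let $X$ be the utility observed at round $s$. For $\phi\in\Phi$ and $c'\in\mathcal A$, set
$$\hat G_j(\phi)=2KX\,\mathbf 1\{\text{heads},\ \phi(\tilde a_s)=b\},\qquad \hat G_j(c')=2KX\,\mathbf 1\{\text{tails},\ c'=b\}.$$

*The estimates.* Let $G_j(\phi)$, $G_j(c')$ and $Z_j$ be the averages, over the settled rounds $t$ of batch $j$, of

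$$u_t(\tilde h_t,\phi(\tilde a_t)),\qquad u_t((c')^m,c'),\qquad u_t(\tilde h_t,\tilde a_t),$$

respectively. On heads $X=u_s(\tilde h_s,b)$, and on tails $X=u_s(b^m,b)$. Hence, given the earlier batches and the plan, $\hat G_j(i)$ has mean $G_j(i)$. It lies in $[0,2K]$ and is nonzero with probability at most $1/(2K)$, so its second moment is at most $2K$. Define

$$\rho_j(i)=G_j(i)-Z_j-\kappa(i),\qquad\hat\rho_j(i)=\hat G_j(i)-Z_j-\kappa(i),$$

and let $\mathbb E_j$ denote expectation given the batches before $j$.

The functions $u_t$ are fixed in advance. We may therefore apply Lemma A.1 to each settled round and average over the draw of $c$. This gives

$$\sum_{i\in I}w_j(i)\,\mathbb E_j[\hat\rho_j(i)]=\sum_{i\in I}w_j(i)\,\mathbb E_j[\rho_j(i)]\le V(\beta_j)-(1-\beta_j)r-\beta_jp\le0.\tag{5}$$

Moreover, $\eta\hat\rho_j(i)\le1$. Since $\hat G_j(i)\ge0$ and $Z_j+\kappa(i)\in[0,2]$, we also have $\mathbb E_j[\hat\rho_j(i)^2]\le2K+4\le4K$.

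*The potential.* Let $\Psi_j=\sum_{i\in I}\exp\big(\eta\sum_{j'\le j}\hat\rho_{j'}(i)\big)$. The terms $Z_{j'}$ do not depend on $i$, so $w_j$ is proportional to the summands of $\Psi_{j-1}$. By (5) and the inequality $e^x\le1+x+x^2$ for $x\le1$,

$$\mathbb E_j[\Psi_j]=\Psi_{j-1}\sum_iw_j(i)\,\mathbb E_j\big[e^{\eta\hat\rho_j(i)}\big]\le(1+4K\eta^2)\,\Psi_{j-1}.$$

As $\Psi_0=N$, Jensen's inequality yields

$$\mathbb E\Big[\max_i\sum_{j=1}^J\hat\rho_j(i)\Big]\le\frac{\ln\mathbb E[\Psi_J]}\eta\le\frac{\ln N}\eta+4\eta KJ .$$

The differences $\rho_j(i)-\hat\rho_j(i)=G_j(i)-\hat G_j(i)$ are at most $1$. They have conditional mean zero and conditional second moment at most $2K$. The same inequality therefore gives $\mathbb E\exp\big(\eta\sum_j(\rho_j(i)-\hat\rho_j(i))\big)\le e^{2\eta^2KJ}$ for each $i$, and so

$$\mathbb E\Big[\max_i\sum_{j=1}^J\big(\rho_j(i)-\hat\rho_j(i)\big)\Big]\le\frac{\ln N}\eta+2\eta KJ .$$

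Adding the two bounds, we obtain

$$\mathbb E\Big[\max_i\sum_{j=1}^J\rho_j(i)\Big]\le\frac{2\ln N}\eta+6\eta KJ=7\sqrt{DJ}.\tag{6}$$

*From the plan to the actual play.* The regret to any competitor in one round lies in $[-1,1]$. In a settled round outside $[s-m,s+m]$, the actual pair $(h_t,a_t)$ equals the planned pair. So in each batch the actual regret to competitor $i$ exceeds $(\tau-m)(G_j(i)-Z_j)$ by at most $m+2(2m+1)\le7m$. Fewer than $\tau$ rounds follow the last batch. The total regret to $i$ is therefore at most

$$\kappa(i)\,T+(\tau-m)\sum_{j=1}^J\rho_j(i)+7mJ+\tau .$$

By (6), both $R_\Phi(T)-rT$ and $P(T)-pT$ are at most

$$7\sqrt{D\tau T}+\frac{7mT}\tau+\tau\ \le\ 7\sqrt{3/2}\,B+7B+B\ \le\ 17B .$$

*Computation.* Finding $\mu$ is a bilinear saddle-point problem over two polytopes, and hence a linear program of the stated size. When $\Phi$ contains all maps, the weights need not be listed. Indeed, $\sum_{j'<j}\hat G_{j'}(\phi)=\sum_aM(a,\phi(a))$ for a $K\times K$ matrix $M$ that changes in at most one entry per batch. Thus $Q^{(j)}(a,b)=e^{\eta M(a,b)}/\sum_{b'}e^{\eta M(a,b')}$, and the total unnormalized weight of $\Phi$ is $e^{-\eta r(j-1)}\prod_a\sum_be^{\eta M(a,b)}$. $\square$

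### A.3 Computing the frontier

All our upper bounds on $V(\beta)$, including those for Section 4, use the circulations in the next lemma.

**Lemma A.2.** *Fix $\beta\in(0,1)$, $c\in\mathcal A$, $Q\in\mathcal Q$ and $y\in\mathcal Y$.*

*(a) The point mass on the loop $(m,c)$ is a circulation with $\mathcal L(\mu,y)=\alpha\big((Qy_m)(c)-y_m(c)\big)$.*

*(b) For every $z\in\Delta\mathcal A$, there are a circulation $\mu$ and a distribution $\pi$ on $\{0,\dots,m\}$ with $\pi(m)\ge(\beta z(c))^m$ such that*

$$\mathcal L(\mu,y)=\beta\Big(y_m(c)-\sum_{k=0}^m\pi(k)\langle z,y_k\rangle\Big).$$

**Proof.** Part (a) is immediate from Definition 3.6. For (b), let $x=\beta\sum_{n\ge0}\alpha^nzQ^n$. This is a distribution over $\mathcal A$ satisfying $x=\beta z+\alpha xQ$. In particular, $x(c)\ge\beta z(c)$.

Under independent draws from $x$, the streak has stationary law $\pi(k)=x(c)^k(1-x(c))$ for $k<m$, and $\pi(m)=x(c)^m$. Hence $\mu(k,a)=\pi(k)x(a)$ is a circulation. For every $k$,

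$$\sum_ax(a)\big(\alpha(Qy_k)(a)-y_k(a)\big)=\langle\alpha xQ-x,\ y_k\rangle=-\beta\langle z,y_k\rangle .$$

Averaging over $\pi$ and adding $\beta y_m(c)$ proves the claim. $\square$

**Proof of Theorem 3.3.** Fix $\beta\in(0,1)$ and write $\gamma=\gamma_m(\beta)$. By Theorem 3.7, it suffices to show that $V(\beta)=\alpha\beta\min\{\delta,\gamma\}$.

*Upper bound.* Fix $c,Q,y$, and let $v=y_m(c)$ and $\Gamma=(Qy_m)(c)-v$. The loop has weighted regret $\alpha\Gamma\le\alpha(1-v)$. Since utilities are nonnegative, Lemma A.2(b) with $z=e_c$ gives a circulation with weighted regret at most $\beta(1-\beta^m)v$. The first bound decreases in $v$ and the second increases. They meet at $v=\alpha/(1-\beta^{m+1})$, where both equal $\alpha\beta\gamma$. Hence $V(\beta)\le\alpha\beta\gamma$.

Next apply Lemma A.2(b) with $z=e_cQ$. For every $k$ we have $\langle z,y_k\rangle\ge\langle z,y_m\rangle-\delta=v+\Gamma-\delta$, so the weighted regret is at most $\beta(\delta-\Gamma)$. Mixing the loop and this circulation with weights $\beta$ and $\alpha$ gives weighted regret at most

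$$\beta\cdot\alpha\Gamma+\alpha\cdot\beta(\delta-\Gamma)=\alpha\beta\delta .$$

*Lower bound.* Fix two actions $c\ne d$ and take $Q=Q_d$, which lies in $\mathcal Q$ for either choice of $\Phi$. Let

$$v=\frac1{1+\beta+\dots+\beta^m},\qquad \omega_k=v\,(\beta^{m-k}+\dots+\beta^m)\quad(0\le k\le m),$$

and define

$$y_k(c)=v\,\mathbf 1\{k=m\},\qquad y_k(a)=\omega_k\quad\text{for }a\ne c .$$

The $\omega_k$ increase from $\omega_0=\beta^mv$ to $\omega_m=1$, and $\beta\omega_{k+1}=\omega_k+\beta^{m+1}v$ for $k<m$. Set

$$W=\alpha\beta\gamma=\beta v-\beta^{m+1}v=\alpha(1-v).$$

We claim that an edge $(k,a)$ leading to $k'$ has

$$\ell(k,a)=W+\beta\omega_{k'}-\beta\omega_k.\tag{7}$$

There are three cases.

- If $a\neq c$, then $\ell(k,a)=\beta v-\beta\omega_k=W+\beta\omega_0-\beta\omega_k$.
- If $a=c$ and $k<m$, then $\ell(k,c)=\beta v+\omega_k-\beta\omega_k=W+\beta\omega_{k+1}-\beta\omega_k$.
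- If $a=c$ and $k=m$, then $\ell(m,c)=\beta v+\alpha-v=W$.

By (7) and flow conservation, every circulation has weighted regret exactly $W$.

Finally, $\omega_m-\omega_0=1-\beta^mv=\gamma$ and $v\le\gamma$, so $\|y_k-y_l\|_\infty\le\gamma$ for all $k,l$. Multiplying $y$ by $\min\{1,\delta/\gamma\}$ therefore gives an element of $\mathcal Y$. Since $\mathcal L$ is linear in $y$, we conclude that $V(\beta)\ge\alpha\beta\min\{\gamma,\delta\}$. $\square$

**Proof of Corollary 3.4.** As $\beta$ ranges over $(0,1)$, the ratio $s=\alpha/\beta$ ranges over $(0,\infty)$. For constants $\theta_1,\theta_2>0$, it follows that

$$\inf_{\beta}\ (\theta_1\beta+\theta_2\alpha)\Big(\frac r\beta+\frac p\alpha\Big)=\inf_{s>0}\Big(\theta_1r+\theta_2p+\theta_2rs+\frac{\theta_1p}s\Big)=\big(\sqrt{\theta_1r}+\sqrt{\theta_2p}\big)^2.\tag{8}$$

After division by $\alpha\beta$, condition (3) reads $r/\beta+p/\alpha\ge\min\{\delta,\gamma_m(\beta)\}$.

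For (a), note that $\gamma_1(\beta)=1/(2\beta+\alpha)$ and apply (8).

For (b), note that $\gamma_m(\beta)=1-\beta^m/(1+\dots+\beta^m)\ge\frac m{m+1}$. Hence $\min\{\delta,\gamma_m(\beta)\}$ equals $\delta$ when $\delta\le\frac m{m+1}$. In general it is at most $\delta$ and tends to $\delta$ as $m\to\infty$. Now apply (8) with $\theta_1=\theta_2=1$.

For (c), when $r=0$ the condition is $p\ge\sup_\beta\alpha\gamma_m(\beta)=1$. When $p=0$ it is

$$r\ge\sup_\beta\beta\gamma_m(\beta)=\sup_\beta\Big(1-\frac1{1+\dots+\beta^m}\Big)=\frac m{m+1}.\qquad\square$$

## B Proofs of results from Section 4

**Proof of Theorem 4.1.** Swap regret dominates external regret, so (ii) implies (i).

*(iii) implies (ii).* By Theorem 3.7(ii), it suffices to show that $V(\beta)\le0$ for every $m$ and $\beta$ when $\Phi$ contains all maps. Fix $c,Q,y$. If $y_m(c)>v^*$, then $c$ maximizes $y_m$ by (iii), and the loop of Lemma A.2(a) has nonpositive weighted regret. Otherwise, let $z$ be a maximin strategy of $U$. Then $\langle z,y_k\rangle\ge v^*\ge y_m(c)$ for all $k$, and Lemma A.2(b) gives a circulation with nonpositive weighted regret.

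*(i) implies (iii).* Suppose that (iii) fails. We show that $V(\beta)>0$ for some $\beta$, with $m=1$ and $\Phi$ the constant maps. By Theorem 3.7(i), this contradicts (i) and also proves the last assertion of the theorem.

For $m=1$, the streak graph of $c$ has three kinds of simple cycles: the loop $(1,c)$, the loops $(0,a)$ with $a\ne c$, and the two-edge cycles $(0,c),(1,a)$ with $a\neq c$. It suffices to make the total weighted regret of each of them positive.

Since (iii) fails, there are $\xi_1\in Y$ and an action $\bar a$ with $v^*<\xi_1(\bar a)<\max_a\xi_1(a)$. Choose $\xi_0\in Y$ with $\max_a\xi_0(a)=v^*$, and put

$$\xi_s=(1-s)\xi_0+s\xi_1,\qquad F(s)=\max_a\xi_s(a)\qquad(0\le s\le1).$$

The function $F$ is convex and piecewise affine, with $F\ge v^*$ and $F(0)=v^*<F(1)$. Let $s_0<1$ be the largest point with $F(s_0)=v^*$.

*Case 1: $F$ is affine on $[s_0,1]$.* Let $d$ maximize $\xi_s$ at the midpoint of this interval. On the interval, $F(s)-\xi_s(d)$ is affine and nonnegative, and it vanishes at the midpoint. Hence it vanishes identically. The affine function $\xi_s(d)-\xi_s(\bar a)$ is nonnegative at $s_0$ and positive at $1$, so it is positive on $(s_0,1]$.

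Choose $s\in(s_0,1)$ with $F(s)<\xi_1(\bar a)$. Take $c=\bar a$, $Q=Q_d$, $y_0=\xi_s$ and $y_1=\xi_1$. Then

$$\ell(k,a)=\big[y_k(d)-y_k(a)\big]+\beta\big[y_1(c)-y_k(d)\big].$$

The first bracket is nonnegative on every edge, and positive when $a=c$. The second bracket is positive when $k=0$. So the loops $(0,a)$ are positive for every $\beta$. Every other cycle contains an edge with $a=c$, and is therefore positive for all sufficiently small $\beta$.

*Case 2: $F$ has a breakpoint $s_1\in(s_0,1)$.* Let $c$ maximize $\xi_s$ on an interval immediately to the left of $s_1$. The slope of $F$ strictly increases at $s_1$, and $\xi_{s_1}(c)=F(s_1)>v^*$. Hence, for $s$ slightly larger than $s_1$,

$$\frac{v^*+F(s)}2<\xi_s(c)<F(s).$$

Fix such an $s$ and let $d$ maximize $\xi_s$. Take $Q=Q_d$, $y_0=\xi_0$ and $y_1=\xi_s$. The loop $(1,c)$ has weighted regret $\alpha(F(s)-\xi_s(c))>0$ for every $\beta<1$.

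As $\beta\to1$, we have $\ell(k,a)\to\xi_s(c)-y_k(a)$. In this limit a loop $(0,a)$ has total at least $\xi_s(c)-v^*>0$, and a two-edge cycle has total at least $2\xi_s(c)-v^*-F(s)>0$. All cycles are therefore positive for $\beta$ sufficiently close to $1$.

*(iii) is equivalent to (iv).* Apply the minimax theorem to each pair of rows. This shows that (iv) holds if and only if no $q$ gives two unequal rows both a payoff above $v^*$.

If (iii) fails at $q$, then the offending action and a best response to $q$ are two such rows. Conversely, suppose that (iii) holds and that two actions both earn more than $v^*$ against $q$. They do so on a relatively open subset of $\Delta\mathcal B$. On this subset both are best responses, so their payoffs agree. An affine function that vanishes on a nonempty relatively open subset of the simplex vanishes on the whole simplex. The two rows are therefore equal. $\square$

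**Proof of Theorem 4.2.** Here $Y=\Delta\mathcal A$ and $\delta=1$. Fix $\beta$ and let

$$W=\frac{\alpha\beta\,(1-2/K)}{\beta+2\alpha},\qquad v_0=\frac1K+\frac W\beta .$$

Then $v_0\in[\frac1K,\frac12]$ and $\alpha(1-2v_0)=\beta(v_0-\frac1K)=W$. We show that $W-\frac2{m+1}\le V(\beta)\le W$.

For the upper bound, fix $c,Q,y$ and let $v=y_m(c)$. If $v\le v_0$, then Lemma A.2(b) with uniform $z$ gives weighted regret $\beta(v-1/K)\le W$. If $v>v_0$, note that every entry of $y_m$ is at most $\max\{v,1-v\}$. The loop then has weighted regret at most $\alpha\max\{0,1-2v\}\le W$.

For the lower bound, take $c\ne d$ and $Q=Q_d$. Let $y_k$ be uniform for $k<m$, and let $y_m=v_0e_c+(1-v_0)e_d$. Every edge has weighted regret $W$, except possibly the edges $(m,a)$ with $a\ne c$, whose weighted regret is at least $-1\ge W-2$. A simple cycle that contains such an edge contains exactly one, and has length $m+1$. So every cycle has mean at least $W-\frac2{m+1}$.

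By Theorem 3.7, the pair $(r,p)$ is achievable for every $m$ if and only if $\alpha r+\beta p\ge W$ for every $\beta$. Equivalently, $(\beta+2\alpha)(r/\beta+p/\alpha)\ge1-2/K$ for every $\beta$. Equation (8) completes the proof. $\square$

## C Simple example of an extremal adversary

For $m=1$, $K=2$ and $\delta=1$, the adversary in the proof of Theorem 3.3 has a familiar form. Read $c$ as cooperation and $d$ as defection, and consider the prisoner's dilemma in which the player's payoffs are as follows.

| Player \ Opponent | $c$ | $d$ |
|---|---|---|
| $c$ | $\frac1{1+\beta}$ | $0$ |
| $d$ | $1$ | $\frac\beta{1+\beta}$ |

The opponent plays tit-for-tat, repeating the player's previous action. If the player cooperates in a fraction $f$ of the rounds, then

$$R(T)=\frac{\beta f}{1+\beta}\,T,\qquad P(T)=\frac{(1-\beta)(1-f)}{1+\beta}\,T+O(1).$$

As $f$ varies, the two rates trace a segment of the line $(1-\beta)r+\beta p=\frac{\beta(1-\beta)}{1+\beta}$. The envelope of these lines is the curve $\sqrt{2r}+\sqrt p=1$. At $\beta=\sqrt2-1$, every sequence of play has one of its two regrets at least $(3-2\sqrt2)T-O(1)$. By Theorem 3.3, no adversary with memory one can force a larger constant, however many actions there are and however its utilities vary with time.
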